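# An asymptotically sharp noise threshold for accelerated directional-derivative methods in high dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be a convex function on $\mathbb R^n$ with an $L$-Lipschitz gradient and a minimizer within Euclidean distance $R$ of the starting point. A method sees $N$ directional derivatives of $f$. Each has an adversarial error of size at most $\delta$, which cannot depend on future directions. We find the effect of this error, with its constant, when $N/n\to\infty$ and $\ln N=o(n)$. For directions that do not depend on the answers, put

$$\rho=\delta\sqrt{\frac n2\Big(\frac1{\ln (N/n)}+\frac1{\ln N}\Big)}.$$

If $\rho\le LR$, every randomized method has worst-case expected error at least $(1-o(1))\rho R-\rho^2/(2L)$. A variant of the mirror triangle method with uniformly random directions has expected error at most $(1+o(1))\rho R+100LR^2n^2/N^2$. For adaptively chosen directions the same bounds hold without the term $1/\ln N$. The bounds count oracle calls only.

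**Contents.** 1. Introduction. 2. Minimization with inexact directional derivatives. 3. Lower bound for an arbitrary method. 4. Recovery of the gradient from an inexact oracle. 5. Mirror triangle method with rare refinements of the gradient. 6. Conclusion. References. A. Proof for the mirror triangle method with a biased gradient.

## 1. Introduction

This paper determines how much noise in the directional derivatives a fast gradient method can tolerate in high dimension. Let $\kappa=LR^2/\varepsilon$. Tyurin [1, Section 6, Theorem 5] proved that the mirror triangle method with random directions reaches accuracy $O(\varepsilon)$ in $O(n\sqrt\kappa)$ steps if the noise $\delta$ is at most of order $\varepsilon/(R\sqrt{n\kappa})$. The best sufficient condition known to us is $\delta=O(\varepsilon/(R\sqrt n))$ [2]. It also follows by measuring all $n$ partial derivatives and applying [3].

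We show that more noise can be tolerated, and we find the limit. If $\kappa\to\infty$ and $\ln\kappa=o(n)$, the threshold for methods with $O(n\sqrt\kappa)$ calls is asymptotically

$$\delta_{\rm pre}=\frac{\varepsilon}{R\sqrt n}\Big(\frac1{\ln\kappa}+\frac1{\ln(n^2\kappa)}\Big)^{-1/2}\qquad\text{or}\qquad \delta_{\rm ad}=\frac{\varepsilon}{R}\sqrt{\frac{\ln\kappa}{n}}. \tag{1}$$

The first value applies when the directions do not depend on the answers, as in [1]. The second applies when they may. So the condition of [1] can be relaxed by a factor of order $\sqrt{\kappa\ln\kappa}$ and no further.

Several ideas come from earlier work. Hiding a direction by concentration of measure is the usual way to obtain lower bounds for noisy function values [4, 5, 6]. The scale $\sqrt{\ln(N/n)/n}$ is known from the geometry of random polytopes [7, 8], which gives the order of the error in recovering one vector. Reducing bias by rare expensive evaluations is the randomized multilevel technique of [9, 10]. The new parts are the lower bound and the recovery procedure, whose constants match.

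Section 2 states the problem and the main theorem. Section 3 proves the lower bound. Section 4 shows how to recover one gradient, and Section 5 uses this inside the mirror triangle method.

## 2. Minimization with inexact directional derivatives

The norm is Euclidean, and the starting point is $x_0=0$. We consider the problem

$$f(x)\to\min_{x\in\mathbb R^n}$$

under the following assumptions.

1. $f$ is convex and differentiable.
2. $\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|$ for all $x,y$.
3. $f$ attains its minimum $f_*$ at a point $x_*$ with $\|x_*\|\le R$.

**Definition 1.** At call number $t$ the oracle receives a point $y_t$ and a unit vector $e_t$. It returns

$$\langle\nabla f(y_t),e_t\rangle+\tilde\delta_t,\qquad|\tilde\delta_t|\le\delta,$$

where $\delta>0$. The noise may depend on $f$, on the calls up to and including the current one, and on its own randomness. It has no other access to the random seed of the method.

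**Definition 2.** A method knows $n,N,L,R,\delta$ and may be randomized. It makes at most $N$ calls and returns a point $\hat x$. The points $y_t$ may always depend on earlier answers. The directions are *adaptive* if they may do so too, and *preset* if they depend only on the random seed. For either class, put

$$\mathcal E(N)=\inf_{\text{methods}}\ \sup_{f,\ \text{noise}}\ \big(\mathbb E f(\hat x)-f_*\big).$$

Independent random directions with any distribution, in particular those of [1], are preset.

**Definition 3.** Put

$$\rho_{\rm pre}(N)=\delta\sqrt{\frac n2\Big(\frac1{\ln(N/n)}+\frac1{\ln N}\Big)},\qquad \rho_{\rm ad}(N)=\delta\sqrt{\frac{n}{2\ln(N/n)}}.$$

We write $\rho(N)$, or just $\rho$, for the value belonging to the class under discussion.

We work in the regime

$$\lambda:=\ln(N/n)\to\infty,\qquad \frac{\ln N}{n}\to0, \tag{2}$$

which forces $n\to\infty$. All $o(1)$ terms are uniform in $L,R,\delta$.

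**Theorem 1.** *In regime (2), for each of the two classes,*

$$\mathcal E(N)\le(1+o(1))\,\rho R+\frac{100LR^2n^2}{N^2}. \tag{3}$$

*In the preset class, (3) is attained with independent directions uniform on the sphere. If $\rho\le LR$, then also*

$$\mathcal E(N)\ge(1-o(1))\,\rho R-\frac{\rho^2}{2L}. \tag{4}$$

In particular, $\mathcal E(N)\sim\rho R$ whenever $n^2/N^2\ll\rho/(LR)\ll1$.

**Corollary 1.** *Let $\kappa\to\infty$ and $\ln\kappa=o(n)$. Let $\delta_*$ be the value in (1) for the given class, and fix $\eta\in(0,1/2)$ and $C>0$. Then eventually:*

1. *If $\delta\le(1-2\eta)\delta_*$, then $\lceil10n\sqrt{\kappa/\eta}\,\rceil$ calls suffice for expected error at most $\varepsilon$.*
2. *If $\delta\ge(1+\eta)\delta_*$, then no method with $\lceil Cn\sqrt\kappa\,\rceil$ calls guarantees expected error at most $\varepsilon$.*

*Proof.* Both budgets satisfy (2), with $2\ln(N/n)\sim\ln\kappa$ and $2\ln N\sim\ln(n^2\kappa)$. Hence $\rho R\sim\varepsilon\delta/\delta_*$. In the first case the last term of (3) is at most $\eta\varepsilon$. In the second case we may take $\delta=(1+\eta)\delta_*$, since more noise cannot help. Then $\rho/(LR)=O(1/\kappa)$, and (4) gives $\mathcal E(N)\ge(1+\eta-o(1))\varepsilon$. ∎

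In the remaining proofs $\eta\in(0,1/10]$ is fixed, and inequalities are asserted sufficiently far along the limit. The notation $O(\eta)$ hides absolute constants, and $C_\eta$ denotes constants depending only on $\eta$. Letting $\eta$ tend to zero slowly gives Theorem 1.

## 3. Lower bound for an arbitrary method

We first reduce the problem to finding the direction of an unknown vector.

**Lemma 1.** *Let $0<\gamma\le LR$, $R'=R-\gamma/L$, and*

$$\psi(x)=\frac L2(\|x\|-R')_+^2,\qquad f_g(x)=\psi(x)+\langle g,x\rangle.$$

*If $\|g\|\le\gamma$, then $f_g$ satisfies assumptions 1–3 and $\min f_g\le-R\|g\|+\gamma^2/(2L)$. Moreover, for every unit vector $w$ and every $t\ge0$,*

$$f_g(-tw)-\min f_g\ge R\big(\|g\|-\langle g,w\rangle_+\big)-\frac{\gamma^2}{2L}.$$

*Proof.* The function $\psi$ is $L/2$ times the squared distance to a ball, so it is convex with an $L$-Lipschitz gradient. For $0\le a\le\gamma$, the function $\frac L2(t-R')_+^2-at$ is minimized over $t\ge0$ at $t=R'+a/L\le R$. Its minimum is

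$$-aR+\frac{2a\gamma-a^2}{2L}\in\Big[-aR,\ -aR+\frac{\gamma^2}{2L}\Big].$$

Apply this with $a=\|g\|$ and with $a=\langle g,w\rangle_+$. ∎

Take $\gamma=\rho$. The hidden vector will be a sum of two parts. One is Gaussian and stays hidden even if $o(n)$ of its projections are disclosed. The other is one of a few candidates, and no answer may separate these candidates. The two requirements produce the two logarithms in $\rho_{\rm pre}$.

Put $M=\lceil\eta^{-3}\rceil$ and

$$\sigma_a^2=\begin{cases}(1-\eta)\delta^2/\ln N&\text{for preset directions},\\0&\text{for adaptive directions},\end{cases}\qquad \sigma_s^2=\frac{(1-\eta)\delta^2}{2\lambda}-\frac{\sigma_a^2}2>0.$$

In both cases $n(\sigma_a^2+\sigma_s^2)=(1-\eta)\rho^2$. Draw independently $a_1,\dots,a_M\sim\mathcal N(0,\sigma_a^2I)$, $s\sim\mathcal N(0,\sigma_s^2I)$, and a uniform index $J\in\{1,\dots,M\}$. Set

$$g=a_J+s.$$

Consider the following *ideal oracle*. Its answers do not depend on $J$.

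> **Given:** $a_1,\dots,a_M$ and $s$.
>
> **Step 0:** $h_0=0$.
>
> **Step $t$:**
>
> 1. Let $c_t$ and $d_t$ be the midpoint and the half-length of the smallest interval containing all the numbers $\langle a_j,e_t\rangle$.
> 2. Call $t$ a *disclosure* if
> $$d_t+|\langle s-h_{t-1},e_t\rangle|>\delta. \tag{5}$$
> 3. Let $h_t$ be the orthogonal projection of $s$ onto the span of the directions of all disclosures up to time $t$.
> 4. Return $\langle\nabla\psi(y_t),e_t\rangle+c_t+\langle h_t,e_t\rangle$.

The answer differs from $\langle\nabla f_g(y_t),e_t\rangle$ by at most

$$d_t+|\langle s-h_t,e_t\rangle|\le\max\{\delta,d_t\}, \tag{6}$$

because the inner product vanishes at a disclosure.

We may assume that the method makes exactly $N$ calls and is defined for every sequence of answers.

**Lemma 2.** *Run a method of the given class against the ideal oracle. Write its output as $\hat x=-\|\hat x\|w$ with $\|w\|=1$. With probability at least $1-2\eta-o(1)$,*

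$$\max_t d_t\le\delta,\qquad(1-\eta)\rho\le\|g\|\le\rho,\qquad\langle g,w\rangle\le2\eta\rho.$$

*Proof.* The bounds on $\|g\|$ hold with probability $1-o(1)$ by the law of large numbers.

For adaptive directions $d_t=0$. For preset directions $e_t$ is independent of the $a_j$. Thus $d_t$ is the maximum of the variables $\frac12\langle a_i-a_j,e_t\rangle$, which are centered Gaussian with variance at most $\sigma_a^2/2$. Therefore

$$\mathbb P\big(\max_td_t>\delta\big)\le NM^2e^{-\delta^2/\sigma_a^2}\le M^2N^{-\eta}=o(1).$$

*The part $a_J$.* With probability $1-o(1)$, the Gram matrix of $a_1,\dots,a_M$ has norm at most $2n\sigma_a^2\le2\rho^2$. Then $\sum_j\langle a_j,w\rangle^2\le2\rho^2$, so at most $2/\eta^2$ indices satisfy $\langle a_j,w\rangle>\eta\rho$. Since $J$ is independent of $(a_1,\dots,a_M,w)$,

$$\mathbb P\big(\langle a_J,w\rangle>\eta\rho\big)\le2\eta+o(1). \tag{7}$$

*The number of disclosures.* Condition on the seed and on $a_1,\dots,a_M$. In both classes this fixes all the numbers $d_t$. Let $p_t$ be the conditional probability that $d_t+\sigma_s|Z|>\delta$, where $Z$ is an independent standard normal variable. A union bound over pairs $i,j$ and the sign of $Z$ gives

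$$\mathbb E\sum_tp_t\le2NM^2\exp\Big(-\frac{\delta^2}{\sigma_a^2+2\sigma_s^2}\Big)\le2M^2ne^{-\eta\lambda}. \tag{8}$$

For a fixed set $H\subseteq\{1,\dots,N\}$, define the *$H$-run* by declaring disclosures exactly at the times in $H$, whether or not (5) holds. In this run every direction is determined by the projections of $s$ disclosed earlier. By induction, conditionally on these projections,

$$s-h_t\sim\mathcal N(0,\sigma_s^2\Pi_t), \tag{9}$$

where $\Pi_t$ projects onto the orthogonal complement of the disclosed directions. So in the $H$-run, (5) holds at all times of $H$ with probability at most $\prod_{t\in H}p_t$.

Let $V=\lceil n/\lambda^2\rceil$. If the first $V$ disclosures of the actual run form the set $H$, then it agrees with the $H$-run up to time $\max H$. Hence the conditional probability of at least $V$ disclosures is at most

$$\min\Big\{1,\sum_{|H|=V}\prod_{t\in H}p_t\Big\}\le\min\Big\{1,\Big(\frac eV\sum_tp_t\Big)^V\Big\}\le\frac eV\sum_tp_t.$$

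By (8), the unconditional probability is $o(1)$.

*The part $s$.* Fix $H$ with $|H|<V$. In the $H$-run each disclosure adds to $h_t$ either zero or a new orthogonal component with a conditionally $\mathcal N(0,\sigma_s^2)$ coefficient. Thus

$$\mathbb E\exp\big(\|h_N\|^2/(4\sigma_s^2)\big)\le2^{V/2}.$$

By (9), $\langle s-h_N,w\rangle$ is conditionally centered Gaussian with variance at most $\sigma_s^2$. We have $\langle s,w\rangle\le\|h_N\|+\langle s-h_N,w\rangle$ and $\rho^2\ge n\sigma_s^2$. So in the $H$-run

$$\mathbb P\big(\langle s,w\rangle>\eta\rho\big)\le2^{V/2}e^{-\eta^2n/16}+e^{-\eta^2n/8}.$$

The number of such sets $H$ is at most $(eN/V)^V$. This is $e^{o(n)}$, because

$$V\ln(eN/V)\le(n/\lambda^2+1)(1+\lambda+2\ln\lambda)=o(n).$$

The actual run coincides with the $H$-run for its own set of disclosures. A union bound therefore gives $\langle s,w\rangle\le\eta\rho$ with probability $1-o(1)$. Together with (7), this proves the lemma. ∎

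*Proof of (4).* Fix $a_1,\dots,a_M,s,J$ with $\|g\|\le\rho$. Let the oracle for $f_g$ return the ideal answer when its error is at most $\delta$, and the exact derivative otherwise. This noise satisfies Definition 1.

By (6), on the event of Lemma 2 the run coincides with the ideal run. On that event Lemma 1 gives

$$f_g(\hat x)-\min f_g\ge(1-3\eta)\rho R-\frac{\rho^2}{2L}.$$

The error is always nonnegative. Averaging over the instances with $\|g\|\le\rho$ shows that one of them has expected error at least $(1-5\eta-o(1))\rho R-\rho^2/(2L)$. ∎

**Remark 1.** The coordinate variant considered in [1] cannot gain a logarithm. Suppose $\gamma=\delta\sqrt n\le LR$, and take $g=\pm\delta(1,\dots,1)$. Along coordinate directions the oracle can answer as if $g=0$. Since $f_g+f_{-g}\ge0$, Lemma 1 gives worst-case error at least $\gamma R-\gamma^2/(2L)$ for every $N$.

**Remark 2.** For $\delta\le LR$, the same argument with $\|g\|=\delta$ gives error at least $\delta R/2$ for all directions and all $N$. Hence (3) cannot extend to $\ln N\gg n$.

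## 4. Recovery of the gradient from an inexact oracle

In this section all calls are made at one point $y$, and the budget is $2m$ calls. We assume that

$$\ell:=\ln(m/n)\to\infty,\qquad\frac{\ln m}{n}\to0. \tag{10}$$

Put $\theta=\sqrt{\ell/\ln m}\le1$, so that $\rho_{\rm pre}(m)=\sqrt{1+\theta^2}\,\rho_{\rm ad}(m)$.

It is convenient to rescale. Let $U=(1+\eta)\rho_{\rm ad}(m)$ and $g=\nabla f(y)/U$. For each uniformly random direction $e_i$, draw an independent number $\chi_i$ distributed as the norm of a standard Gaussian vector in $\mathbb R^n$. Put

$$\zeta_i=\frac{\chi_ie_i}{\sqrt{2\ell}}\sim\mathcal N\Big(0,\frac{I}{2\ell}\Big),\qquad b_i=\frac{\chi_i}{U\sqrt{2\ell}}\cdot(\text{answer to call }i).$$

We use at most $2m$ such directions. Except with probability $2me^{-\eta^2n/2}$, all $\chi_i$ are at most $(1+\eta)\sqrt n$. In that case

$$|b_i-\langle g,\zeta_i\rangle|\le1\quad\text{for all }i. \tag{11}$$

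We need to find $g$ within $1+O(\eta)$ with adaptive directions, and within $\sqrt{1+\theta^2}+O(\eta)$ with preset ones. Both procedures begin with $m$ random directions and form the set

$$\mathcal K=\{g':\ |b_i-\langle g',\zeta_i\rangle|\le1,\ i=1,\dots,m\}.$$

We will use two known facts.

**Fact A** (Slepian [14]). Let $X,Y$ be centered Gaussian vectors with $\mathbb EX_i^2=\mathbb EY_i^2$ and $\mathbb EX_iX_j\le\mathbb EY_iY_j$ for all $i,j$. Then $\mathbb P(\max_iX_i\le t)\le\mathbb P(\max_iY_i\le t)$ for all $t$.

**Fact B** (relative Vapnik–Chervonenkis bounds; a direct consequence of [15, Theorem 5.1]). Suppose that a class of sets cuts out at most $S$ subsets of any $2m$ points. Let $P_m$ be the empirical measure of $m$ independent samples from $P$, and put $\xi=(\ln S+n+\ln4)/m$. With probability at least $1-2e^{-n}$, every set $B$ of the class satisfies

$$P_m(B)\le2P(B)+4\xi,\qquad P(B)\le2P_m(B)+4\xi.$$

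For intersections of $k$ half-spaces, Sauer's lemma gives $S\le(2em/(n+1))^{(n+1)k}$, so $m\xi=O(nk\ell)$.

**Definition 4.** Let $\Phi=\{\eta,2\eta,\dots\}\cap(0,\pi/2)$. For $\varphi\in\Phi$ and $A\subseteq\{1,\dots,m\}$, put

$$m_\varphi=\big\lceil me^{-\ell\cos^2\varphi}\big\rceil=\big\lceil ne^{\ell\sin^2\varphi}\big\rceil,$$

$$B_\varphi(A)=\{v:\ \|v\|=1,\ \langle v,\zeta_i\rangle\le\sin\varphi-\eta\ \text{ for all }i\in A\}.$$

A family of unit vectors is *separated* if all its pairwise inner products are at most $\eta^2/64$.

**Lemma 3.** *With probability at least $1-C_\eta e^{-n}$, the following statements hold for all $\varphi\in\Phi$.*

1. *For every unit $v$, more than $2m_\varphi$ indices $i\le m$ satisfy $\langle v,\zeta_i\rangle\ge(1-\eta)\cos\varphi$.*
2. *For every unit $v$, fewer than $m_\varphi/2$ indices $i\le m$ satisfy $\langle v,\zeta_i\rangle\le-1$.*
3. *If $|A|\ge m_\varphi/2$, every separated family in $B_\varphi(A)$ has at most $e^\ell$ members.*

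*Proof.* Let $\zeta\sim\mathcal N(0,I/(2\ell))$. For unit $v$ and fixed $t>0$, the probability that $\langle v,\zeta\rangle\ge t$ is at most $e^{-\ell t^2}$ and equals $e^{-\ell(t^2+o(1))}$.

Apply Fact B to half-spaces. The count in statement 1 is at least

$$\tfrac12me^{-\ell((1-\eta)^2\cos^2\varphi+o(1))}-O(n\ell)>2m_\varphi.$$

The count in statement 2 is at most $2me^{-\ell}+O(n\ell)=o(m_\varphi)$.

For statement 3, put $k=\lceil e^{\ell(\sin\varphi-\eta/2)^2}\rceil$ and $c=\eta/8$. Let $v_1,\dots,v_k$ be any separated family, and let $Y_0,\dots,Y_k$ be independent $\mathcal N(0,1/(2\ell))$ variables. Then

$$\begin{aligned}
\mathbb P\big(\max_j\langle v_j,\zeta\rangle\le\sin\varphi-\eta\big)
&\overset{\text{①}}{\le}\mathbb P\big(cY_0+\sqrt{1-c^2}\max_{j\ge1}Y_j\le\sin\varphi-\eta\big)\\
&\overset{\text{②}}{\le}\mathbb P(Y_0<-1)+\mathbb P\big(\max_{j\ge1}Y_j<\sin\varphi-5\eta/8\big)\\
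&\le e^{-\ell}+\exp\big(-ke^{-\ell((\sin\varphi-5\eta/8)^2+o(1))}\big)\le2e^{-\ell}.
\end{aligned}$$

① is Fact A. ② uses $0<\sin\varphi-5\eta/8<1$ and $c+c^2<3\eta/8$.

By Fact B, simultaneously for all such families, at most $O(nk\ell)=o(m_\varphi)$ sample points satisfy $\max_j\langle v_j,\zeta_i\rangle\le\sin\varphi-\eta$. So if $|A|\ge m_\varphi/2$, a separated family in $B_\varphi(A)$ has at most $k-1\le e^\ell$ members. ∎

Until Theorem 2, assume that (11) holds for $i\le m$ and that the statements of Lemma 3 hold. Then $g\in\mathcal K$, and statement 1 with $\varphi=\eta$ gives

$$\operatorname{diam}\mathcal K\le\frac{2}{(1-\eta)\cos\eta}\le3. \tag{12}$$

**Definition 5.** Let $q_\varphi(h)$ be the $m_\varphi$-th largest of the numbers $|b_i-\langle h,\zeta_i\rangle|$, $i\le m$. Put $\tau=\eta^3/64$.

The next lemma gives an alternative. Either a guess $h$ can be improved along one of a short list of directions, or its residuals and its error are jointly small.

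**Lemma 4.** *For every $h\in\mathbb R^n$ one can construct from the data a set $W(h)$ of at most $|\Phi|e^\ell$ unit vectors with the following property. Suppose that $g'\in\mathcal K$, $r=\|g'-h\|\le3$, and $|\langle g'-h,v\rangle|<\tau$ for all $v\in W(h)$. Then*

$$q_\varphi(h)+r\sin\varphi\le1+3\eta\qquad\text{for all }\varphi\in\Phi. \tag{13}$$

*Proof.* For each $\varphi$ choose a sign $\sigma$ such that the set

$$A=\{i\le m:\ \sigma(b_i-\langle h,\zeta_i\rangle)\ge q_\varphi(h)\}$$

has at least $m_\varphi/2$ elements. Choose a separated family in $B_\varphi(A)$ that is maximal under inclusion. Let $W(h)$ be the union of these families over $\varphi$. Statement 3 of Lemma 3 bounds its size.

Fix $\varphi$, and write $-\sigma(g'-h)=rv$ with $\|v\|=1$. Since $g'\in\mathcal K$,

$$r\langle v,\zeta_i\rangle\le1-q_\varphi(h)\qquad\text{for all }i\in A. \tag{14}$$

Suppose $r<\eta$. By statement 2, some $i\in A$ has $\langle v,\zeta_i\rangle>-1$. Then (14) gives $q_\varphi(h)\le1+r$, which implies (13).

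Suppose $r\ge\eta$. Then the inner product of $v$ with every member of $W(h)$ is less than $\tau/\eta=\eta^2/64$. By maximality, $v\notin B_\varphi(A)$. So some $i\in A$ has $\langle v,\zeta_i\rangle>\sin\varphi-\eta$, and (14) gives (13). ∎

An adaptive method can query the directions in $W(h)$. A method with preset directions cannot. It will instead list all the points that such queries could lead to, and estimate their distances to $g$ from a second sample.

Put $t_0=\sqrt{1-\eta}/\theta$. For $z\in\mathbb R^n$, define $D(z)$ so that $t_0D(z)$ is the $\lceil m^\eta\rceil$-th largest of the numbers $b_i-\langle z,\zeta_i\rangle$, $m<i\le2m$.

**Lemma 5.** *Let $\mathcal P$ be a set of at most $m^{C_\eta}$ points, determined by the first $m$ calls. Outside an event of probability at most $2m^{C_\eta}e^{-m^\eta}$, condition (11) implies*

$$\big|D(z)-\|g-z\|\big|\le\theta+\eta+\eta^2\|g-z\|\qquad\text{for all }z\in\mathcal P. \tag{15}$$

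*Proof.* The noise cannot depend on future directions, so $\zeta_{m+1},\dots,\zeta_{2m}$ are independent of $\mathcal P$. Fix $z$, and write $g-z=\|g-z\|v$ with $\|v\|=1$.

For fixed $a>0$, the number of new indices with $\langle v,\zeta_i\rangle\ge at_0$ is binomial with mean $m^{1-(1-\eta)a^2+o(1)}$. The limiting exponent is less than $\eta$ for $a=1+\eta^2$ and greater than $\eta$ for $a=1-\eta^2$. By Chernoff's bounds, the $\lceil m^\eta\rceil$-th largest value of $\langle v,\zeta_i\rangle$ lies between $(1-\eta^2)t_0$ and $(1+\eta^2)t_0$, except with probability $2e^{-m^\eta}$.

By (11), replacing $\langle g-z,\zeta_i\rangle$ with $b_i-\langle z,\zeta_i\rangle$ changes each order statistic by at most $1$. It remains to use $1/t_0\le\theta+\eta$ and a union bound over $z$. ∎

Consider the following procedure for preset directions.

> **Given:** two samples of $m$ random directions with their answers, and $j_*=\lceil9/(\tau^2\eta)\rceil$.
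>
> **Step 0:** Choose $h_0\in\mathcal K$ and put $\mathcal L_0=\{h_0\}$.
>
> **Step $j+1$, for $j<j_*$:** Form $\mathcal L_{j+1}$ by adding to $\mathcal L_j$ all points $h\pm\tau v$. Here $h\in\mathcal L_j$, and $v$ either belongs to $W(h)$ or is the unit vector pointing from $h$ to another point of $\mathcal L_j$.
>
> **Final step:**
>
> 1. Let $\mathcal P$ consist of $\mathcal L_{j_*}$ and all points $h'+i\eta\,\frac{h''-h'}{\|h''-h'\|}$, where $h'\ne h''$ belong to $\mathcal L_{j_*}$ and $i$ is an integer with $|i|\le\eta^{-2}$.
> 2. Let $\mathcal G$ be the set of all $g'\in\mathcal K$ that satisfy (15) in place of $g$.
> 3. Return the center of the smallest ball containing $\mathcal G$.

We have $|\mathcal L_{j+1}|\le|\mathcal L_j|(1+2|\Phi|e^\ell+2|\mathcal L_j|)$, and $j_*$ depends only on $\eta$. So $|\mathcal P|\le m^{C_\eta}$, and Lemma 5 applies.

**Lemma 6.** *If $\mathcal G$ is nonempty, the smallest ball containing it has squared radius at most $1+\theta^2+O(\eta)$.*

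*Proof.* The set $\mathcal G$ is compact. The center of its smallest enclosing ball is a convex combination of points of $\mathcal G$ on the boundary of that ball. Hence there is a finitely supported probability measure $\mu$ on $\mathcal G$ for which the squared radius equals $\min_z\mathbb E_\mu\|g'-z\|^2$.

*Choice of a list.* Call an index $j<j_*$ *good* for $g'\in\mathcal G$ if

$$\operatorname{dist}^2(g',\mathcal L_j)-\operatorname{dist}^2(g',\mathcal L_{j+1})<\tau^2.$$

By (12), each $g'$ has at most $9/\tau^2\le\eta j_*$ indices that are not good. So some $j$ is good for a set of $\mu$-measure at least $1-\eta$. Fix this $j$, and call the points of that set good.

For a good point $g'$, let $h'$ be a nearest point of $\mathcal L_j$, and put $r'=\|g'-h'\|\le3$. Every direction $v$ used at $h'$ in step $j+1$ satisfies

$$|\langle g'-h',v\rangle|<\tau. \tag{16}$$

Otherwise one of the points $h'\pm\tau v$ would reduce the squared distance by at least $\tau^2$. In particular, (13) holds for $h'$ and $r'$.

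Take two good points $g',g''$, with corresponding $h',r'$ and $h'',r''$. Put $d=\|h'-h''\|\le9$.

*What the first sample gives.* Fix $\varphi\in\Phi$. Fewer than $m_\varphi$ residuals of $h'$ exceed $q_\varphi(h')$ in absolute value, and the same holds for $h''$. By statement 1 of Lemma 3, there is therefore an index $i$ with

$$(1-\eta)d\cos\varphi\le\langle h'-h'',\zeta_i\rangle\le q_\varphi(h')+q_\varphi(h'').$$

With (13), this gives $d\cos\varphi+(r'+r'')\sin\varphi\le2+15\eta$. Every angle in $[0,\pi/2]$ is within $\eta$ of $\Phi$, so

$$d^2+(r'+r'')^2\le4+O(\eta). \tag{17}$$

*What the second sample gives.* We claim that

$$d^2+(r'-r'')^2\le4\theta^2+O(\eta). \tag{18}$$

If $d=0$, this follows from (15) at $z=h'$.

Let $d>0$, and put $z_t=h'+t(h''-h')/d$. By (16), $\|g'-z_t\|$ differs from $\sqrt{t^2+r'^2}$ by at most $2\tau$. Likewise, $\|g''-z_t\|$ differs from $\sqrt{(t-d)^2+r''^2}$ by at most $2\tau$. Both $g'$ and $g''$ satisfy (15) at the points $z_{i\eta}$, $|i|\le\eta^{-2}$. Since the distances are $1$-Lipschitz in $t$,

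$$\Big|\sqrt{t^2+r'^2}-\sqrt{(t-d)^2+r''^2}\Big|\le2\theta+O(\eta)\qquad\text{for all }|t|\le1/\eta. \tag{19}$$

The two roots are the distances in the plane from $(t,0)$ to $(0,r')$ and to $(d,r'')$. There are two cases.

- If $|r'-r''|\ge27\eta$, take $t=r'd/(r'-r'')$. Then $|t|\le1/\eta$ and the three points are collinear, with $(t,0)$ not strictly between the other two. So the left side of (19) equals $\sqrt{d^2+(r'-r'')^2}$.
- If $|r'-r''|<27\eta$, take $t=-1/\eta$. The left side of (19) is then at least $d-9\eta/2$.

In both cases (18) follows.

*Combining the two samples.* Averaging (17) and (18) gives

$$d^2+r'^2+r''^2\le2+2\theta^2+O(\eta). \tag{20}$$

Draw $g',g''$ independently from $\mu$ conditioned on the good points, and put $\bar h=\mathbb Eh'$. Then

$$\mathbb E\|g'-\bar h\|^2=\tfrac12\mathbb E\big(r'^2+r''^2+d^2\big)+2\,\mathbb E\langle g'-h',h'-h''\rangle\le1+\theta^2+O(\eta),$$

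by (20) and (16). The other points of $\mathcal G$ have $\mu$-measure at most $\eta$, and by (12) they lie within distance $6$ of $\bar h$. Therefore $\mathbb E_\mu\|g'-\bar h\|^2\le1+\theta^2+O(\eta)$. ∎

**Theorem 2.** *Fix $\eta>0$. In regime (10), for each class of directions, there is a procedure that makes at most $2m$ calls at a given point $y$ and returns $\hat g$ with*

$$\mathbb P\big(\|\hat g-\nabla f(y)\|\le(1+\eta)\rho(m)\big)\ge1-\frac1m$$

*for every noise allowed by Definition 1. In the preset class all its directions are independent and uniform on the sphere.*

*Proof.* The events excluded in (11), Lemma 3 and Lemma 5 have total probability at most

$$2me^{-\eta^2n/2}+C_\eta e^{-n}+2m^{C_\eta}e^{-m^\eta}\le1/m.$$

If a step is undefined or would exceed the budget, the procedure returns $0$. Assume that none of the excluded events occurs.

For preset directions we have $g\in\mathcal G$, and Lemma 6 gives error at most $\sqrt{1+\theta^2}+O(\eta)$.

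For adaptive directions, start from any $h\in\mathcal K$ and query every direction $v\in W(h)$. This measures each $\langle g-h,v\rangle$ with error at most $\delta/U\le\sqrt{2\ell/n}\le\tau/4$. If some measured value is at least $3\tau/4$ in absolute value, move $h$ by $\tau/2$ along the corresponding direction $\pm v$ and repeat. Otherwise return $h$.

Each move reduces $\|g-h\|^2$ by at least $\tau^2/4$. By (12) there are at most $36/\tau^2$ moves, so the number of extra calls is at most $C_\eta e^\ell=C_\eta m/n\le m$. At termination Lemma 4 applies to $g$. Taking the largest $\varphi\in\Phi$ gives $\|g-h\|\le(1+3\eta)/\cos\eta$.

In both cases multiplying the result by $U$ gives error at most $(1+O(\eta))\rho(m)$. It remains to decrease $\eta$ by a constant factor. ∎

## 5. Mirror triangle method with rare refinements of the gradient

The procedure of Theorem 2 is too expensive to use at every step. Most steps will use a rough estimate of the gradient.

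**Lemma 7.** *Let $n\ge4$. From $2n$ calls at $y$ along independent uniform directions one can compute a vector $h$ and a number $r$ such that $\|h-\nabla f(y)\|\le r$ almost surely and $\mathbb Er^2\le50n\delta^2$.*

*Proof.* Multiply each direction and its answer by an independent $\chi_i$, as in Section 4. This gives a standard Gaussian $2n\times n$ matrix $Z$ and a vector $b$ with $\|b-Z\nabla f(y)\|\le\delta\|Z\|_F$. Take $h=Z^\dagger b$ and $r=\delta\|Z\|_F\|Z^\dagger\|$, where $Z^\dagger$ is the pseudoinverse.

By [16, Proposition 10.4],

$$\mathbb P\Big(\|Z^\dagger\|\ge\frac{e\sqrt{2n}}{n+1}\,t\Big)\le t^{-(n+1)}\qquad\text{for }t\ge1.$$

Integration gives $\mathbb E\|Z^\dagger\|^2\le25/n$. The number $r$ is unchanged when $Z$ is rescaled, so it is independent of $\|Z\|_F$. Hence

$$\delta^2\,\mathbb E\|Z^\dagger\|^2=\mathbb Er^2\cdot\mathbb E\|Z\|_F^{-2}\ge\frac{\mathbb Er^2}{2n^2},$$

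which proves the claim. ∎

Let $Q=\{x:\|x\|\le R\}$. Consider the following method.

> **Given:** $N$, $L$, $R$, $\delta$, $\eta$. Put
> $$K=\Big\lfloor\frac N{4n}\Big\rfloor,\qquad p=\frac{\lambda^2}K,\qquad T=\lceil\lambda^3\rceil,\qquad m=\Big\lfloor\frac N{4T}\Big\rfloor,$$
> $$\gamma=(1+2\eta)\rho(N),\qquad\sigma^2=\frac{200n\delta^2}p,\qquad\tilde L=2L+\frac{(\sigma+\gamma)K^{3/2}}{2R}.$$
>
> **Step 0:** $x_0=u_0=0$, $A_0=0$.
>
> **Step $k$, for $k=1,\dots,K$:**
> $$\alpha_k=\frac k{2\tilde L},\qquad A_k=A_{k-1}+\alpha_k,\qquad y_k=\frac{\alpha_ku_{k-1}+A_{k-1}x_{k-1}}{A_k}.$$
>
> 1. Compute $h_k,r_k$ at $y_k$ by Lemma 7.
> 2. Then toss a coin with success probability $p$.
> 3. If it succeeds and fewer than $T$ refinements have been made, make a *refinement*. That is, run the procedure of Theorem 2 at $y_k$, let $\hat g_k$ be the projection of its result onto the ball with center $h_k$ and radius $r_k$, and put $G_k=h_k+(\hat g_k-h_k)/p$. Otherwise put $G_k=h_k$.
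> 4. Set
> $$u_k=\operatorname*{argmin}_{x\in Q}\Big\{\frac12\|x-u_{k-1}\|^2+\alpha_k\Big\langle G_k+\frac\gamma Ru_{k-1},\,x\Big\rangle\Big\},\qquad x_k=\frac{\alpha_ku_k+A_{k-1}x_{k-1}}{A_k}.$$
>
> **Output:** $x_K$.

In regime (2) we eventually have $p\le1$. The method makes at most $2nK+2mT\le N$ calls. The term $(\gamma/R)u_{k-1}$ ensures that a bias of size $\gamma$ costs only $\gamma R$. A direct estimate would give $2\gamma R$.

Let $\mathbb E_k$ denote expectation conditional on everything before step $k$, and put $\beta_k=\|\mathbb E_kG_k-\nabla f(y_k)\|$.

**Lemma 8.** *Suppose that $\mathbb E\|G_k-\nabla f(y_k)\|^2\le\sigma^2$ and $\mathbb E(\beta_k-\gamma)_+\le\omega$ for all $k$. Then*

$$\mathbb Ef(x_K)-f_*\le\frac{4LR^2}{K^2}+\frac{2(\sigma+\gamma)R}{\sqrt K}+\gamma R+2\omega R.$$

The proof is given in Appendix A.

*Proof of (3).* We check the hypotheses of Lemma 8. The error $\|G_k-\nabla f(y_k)\|$ is at most $r_k(1+1/p)$ at a refinement and at most $r_k$ otherwise. The coin is independent of $r_k$, so

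$$\mathbb E\|G_k-\nabla f(y_k)\|^2\le\frac4p\,\mathbb Er_k^2\le\sigma^2.$$

Since $\ln(N/m)=O(\ln\lambda)$, the number $m$ satisfies (10), and $\rho(m)=(1+o(1))\rho(N)$.

Suppose that fewer than $T$ refinements were made before step $k$. The coin is tossed after $h_k$ has been computed, so $\mathbb E_kG_k$ equals the conditional mean of $\hat g_k$ given a successful toss. The ball used in the projection contains $\nabla f(y_k)$. Thus the projection does not increase the error, and the error after it is always at most $2r_k$. By Theorem 2,

$$\beta_k\le(1+\eta)\rho(m)+\frac{2\delta\sqrt{50n}}m\le\gamma.$$

If $T$ refinements have already been made, then $\beta_k\le\delta\sqrt{50n}$. By Markov's inequality this happens with probability at most $Kp/T\le1/\lambda$. So we may take $\omega=\delta\sqrt{50n}/\lambda$.

Finally, $\rho\ge\delta\sqrt{n/(2\lambda)}$, and therefore

$$\omega=o(\rho),\qquad\frac\sigma{\sqrt K}=\frac{\delta\sqrt{200n}}\lambda=o(\rho),\qquad\frac\gamma{\sqrt K}=o(\rho).$$

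Since $K\ge N/(5n)$, Lemma 8 gives

$$\mathbb Ef(x_K)-f_*\le(1+2\eta+o(1))\rho R+\frac{100LR^2n^2}{N^2}.$$

In the preset case the method takes its directions, in order, from a single sequence of independent uniform vectors. This completes the proof of Theorem 1. ∎

**Remark 3.** We do not claim that the procedures of Theorem 2 are computationally efficient. One can replace them by choosing any point of $\mathcal K$, which is a linear feasibility problem. By (12), the same proof then gives (3) with noise term $(2+o(1))\rho_{\rm ad}R$, using only random directions. So least squares and linear programming come within a factor $2+o(1)$ of the optimal noise term in either class.

## 6. Conclusion

For $N/n\to\infty$ and $\ln N=o(n)$, bounded noise in directional derivatives costs asymptotically $\rho R$, provided that $n^2/N^2\ll\rho/(LR)\ll1$. This cost is compatible with the accelerated rate of [1]. In this range uniformly random directions are asymptotically the best preset directions, and adaptive choice improves on them by the factor $\sqrt{1+\ln(N/n)/\ln N}$. Our lower bound concerns the noise term only. We do not prove that the term $LR^2n^2/N^2$ is optimal, and we do not determine the constant when $\ln N$ is proportional to $n$.

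The outer iteration is the mirror triangle method of [1], and its stochastic analysis follows Lan [12]. Regularization against absolute errors in the gradient was used earlier in [13]. The choice of a good list in Lemma 6 is an energy-increment argument of the kind introduced in [11], and the use of a measure on the contact points is taken from the standard proof of Jung's theorem.

## References

1. A. Tyurin. Mirror version of similar triangles method for constrained optimization problems. Master's thesis, Higher School of Economics; arXiv, May 2017.
2. P. Dvurechensky, E. Gorbunov, A. Gasnikov. An accelerated directional derivative method for smooth stochastic convex optimization. *European Journal of Operational Research* 290, 2021.
3. A. d'Aspremont. Smooth optimization with approximate gradient. *SIAM Journal on Optimization* 19, 2008.
4. A. Risteski, Y. Li. Algorithms and matching lower bounds for approximately-convex optimization. *NeurIPS*, 2016.
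5. D. Pasechnyuk-Vilensky, I. Pavlov, M. Takáč, A. Gasnikov. Information-theoretic upper bounds for deterministic noise in zeroth-order convex optimization. arXiv:2306.16371.
6. Y. Dorn, O. Osmanov, T. Loginov, N. Tupitsa, D. Dvinskikh, A. Gasnikov. Adaptive two-points zero-order accelerated methods for stochastic convex optimization problems. arXiv:2610.15202.
7. E. Gluskin. Extremal properties of orthogonal parallelepipeds and their applications to the geometry of Banach spaces. *Mathematics of the USSR-Sbornik* 64, 1989.
8. A. Litvak, A. Pajor, M. Rudelson, N. Tomczak-Jaegermann. Smallest singular value of random matrices and geometry of random polytopes. *Advances in Mathematics* 195, 2005.
9. C.-H. Rhee, P. Glynn. Unbiased estimation with square root convergence for SDE models. *Operations Research* 63, 2015.
10. H. Asi, Y. Carmon, A. Jambulapati, Y. Jin, A. Sidford. Stochastic bias-reduced gradient methods. *NeurIPS*, 2021.
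11. E. Szemerédi. Regular partitions of graphs. In *Problèmes combinatoires et théorie des graphes*, CNRS, 1978.
12. G. Lan. An optimal method for stochastic composite optimization. *Mathematical Programming* 133, 2012.
13. A. Vasin, A. Gasnikov, P. Dvurechensky, V. Spokoiny. Accelerated gradient methods with absolute and relative noise in the gradient. *Optimization Methods and Software* 38, 2023.
14. D. Slepian. The one-sided barrier problem for Gaussian noise. *Bell System Technical Journal* 41, 1962.
15. S. Boucheron, O. Bousquet, G. Lugosi. Theory of classification: a survey of some recent advances. *ESAIM: Probability and Statistics* 9, 2005.
16. N. Halko, P.-G. Martinsson, J. Tropp. Finding structure with randomness: probabilistic algorithms for constructing approximate matrix decompositions. *SIAM Review* 53, 2011.

## A. Proof for the mirror triangle method with a biased gradient

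*Proof of Lemma 8.* Put

$$\Delta_k=G_k+\frac\gamma Ru_{k-1}-\nabla f(y_k),\qquad V_k=\frac12\|u_k-x_*\|^2,\qquad\nu=\sigma+\gamma.$$

Since $\|u_{k-1}\|\le R$, we have $\mathbb E\|\Delta_k\|^2\le\nu^2$. Also $A_k=k(k+1)/(4\tilde L)$, so $L\alpha_k^2/A_k\le1/2$. Then

$$\begin{aligned}
A_kf(x_k)
&\overset{\text{①}}{\le}A_k\big(f(y_k)+\langle\nabla f(y_k),x_k-y_k\rangle\big)+\tfrac14\|u_k-u_{k-1}\|^2\\
&\overset{\text{②}}{\le}A_{k-1}f(x_{k-1})+\alpha_kf_*+\alpha_k\langle\nabla f(y_k),u_k-x_*\rangle+\tfrac14\|u_k-u_{k-1}\|^2\\
&\overset{\text{③}}{\le}A_{k-1}f(x_{k-1})+\alpha_kf_*+V_{k-1}-V_k+\alpha_k\langle\Delta_k,x_*-u_k\rangle-\tfrac14\|u_k-u_{k-1}\|^2\\
&\overset{\text{④}}{\le}A_{k-1}f(x_{k-1})+\alpha_kf_*+V_{k-1}-V_k+\alpha_k\langle\Delta_k,x_*-u_{k-1}\rangle+\alpha_k^2\|\Delta_k\|^2.
\end{aligned}$$

① uses the Lipschitz condition and $x_k-y_k=\frac{\alpha_k}{A_k}(u_k-u_{k-1})$.

② uses the definition of $x_k$ and the convexity of $f$.

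③ uses the optimality condition for $u_k$ and $x_*\in Q$.

④ is Young's inequality.

Write $u=u_{k-1}$. Using $\|x_*-u\|\le2R$ and $2R\|x_*-u\|\le R^2+\|x_*-u\|^2$, we get

$$\begin{aligned}
\mathbb E_k\langle\Delta_k,x_*-u\rangle
&\le\beta_k\|x_*-u\|+\frac\gamma R\langle u,x_*-u\rangle\\
&\le2R(\beta_k-\gamma)_++\frac\gamma{2R}\big(R^2+\|x_*-u\|^2+2\langle u,x_*-u\rangle\big)\\
&=2R(\beta_k-\gamma)_++\frac\gamma{2R}\big(R^2+\|x_*\|^2-\|u\|^2\big)\\
&\le2R(\beta_k-\gamma)_++\gamma R.
\end{aligned}$$

Take expectations, sum over $k$, and divide by $A_K$. Since $V_0\le R^2/2$ and $\sum_k\alpha_k^2/A_K\le K/(2\tilde L)$,

$$\mathbb Ef(x_K)-f_*\le\frac{2\tilde LR^2}{K^2}+\frac{\nu^2K}{2\tilde L}+\gamma R+2\omega R.$$

For $\tilde L=2L+\nu K^{3/2}/(2R)$, the first two terms sum to at most $4LR^2/K^2+2\nu R/\sqrt K$. ∎
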